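# On the best-case complexity of non-monotone line search algorithms with step-size memory

Claude

*Autonomous unpublished manuscript*

**Abstract** In the non-monotone algorithm analysed by Grapiglia and Sachs (Comput Optim Appl 68:555–577, 2017), each line search starts from the last accepted step size divided by the backtracking factor. We ask how fast this algorithm can be. The objective is $C^3$ and strongly convex with Lipschitz gradient, and we consider all runs that do not hit the minimizer exactly. Under the Zhang–Hager rule with parameter $\eta\in(0,1)$, no gradient-related directions make the function values converge with an R-factor below $\eta$. Suppose further that the first trial step is 1 and that the backtracking and Armijo constants are at most $1/2$. Then Newton and BFGS directions give the R-factor $\eta$ exactly, and the proportion of uphill iterations tends to one. Nevertheless, the occasional unit steps of BFGS reduce the error quadratically, in every dimension and from every positive definite initial matrix. Both methods first reach accuracy $\epsilon$ within $(1+o(1))\log(1/\epsilon)/(2\log(1/\eta))$ iterations. If the third derivative at the minimizer is nondegenerate, this count is exact for Newton's method, and also for BFGS started near the minimizer with a good matrix.

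**Keywords** Unconstrained optimization · Non-monotone line search · Lower complexity bounds · Newton's method · BFGS method

## 1 Introduction

Upper complexity bounds are available for most non-monotone line searches. R-linear convergence on strongly convex functions was proved by Dai [5] for the max-type rule of Grippo et al. [11], and by Zhang and Hager [14] for their averaging rule. Non-convex bounds are due to Cartis, Sampaio and Toint [4] and to Grapiglia and Sachs [9,10]. The latter work in the framework of Sachs and Sachs [13], where a step size $t$ is acceptable if

$$f(x_k+td_k)\le f(x_k)+\rho t\langle\nabla f(x_k),d_k\rangle+\nu_k, \tag{1}$$

with a relaxation $\nu_k\ge0$. The algorithm of [9] also remembers its step sizes. If $t_k$ is accepted and $\beta$ is the backtracking factor, the next search begins at

$$\alpha_{k+1}=t_k/\beta. \tag{2}$$

This keeps the average cost at two function evaluations per iteration.

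The relaxation permits slow progress, but one expects good directions to converge quickly anyway. This is so when the unit step is always tried first and $\rho<1/2$, by the theory of Dennis and Moré [6]. In the BFGS experiments of [9], however, the Zhang–Hager code is often several times slower than its competitors. We therefore ask about the *best* case: how fast can a run governed by (1) and (2) converge?

We answer this for strongly convex $C^3$ objectives with Lipschitz gradient, and for runs that do not hit the minimizer exactly. Let $NI_\epsilon$ be the first $k$ with $f(x_k)-f(x^*)\le\epsilon$, and let $\eta\in(0,1)$ be the Zhang–Hager parameter.

* For all gradient-related directions, the R-factor of the function values is at least $\eta$ (Theorem 1). If instead $\nu_k=(k+1)^{-q}$ with $q>0$, then steepest descent and Newton's method both have $NI_\epsilon=\Theta(\epsilon^{-1/q})$, for all but countably many $\alpha_0$ (Theorem 2).
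* Let $\alpha_0=1$ and $\beta,\rho\le1/2$, which covers the choices in [9]. With the Zhang–Hager rule, Newton and BFGS directions have R-factor exactly $\eta$. The objective increases in all but $o(N)$ of the first $N$ iterations (Theorem 3).
* In the same setting, both methods satisfy
$$NI_\epsilon\le(1+o(1))\,\frac{\log(1/\epsilon)}{2\log(1/\eta)}. \tag{3}$$
Under a generic condition on $\nabla^3f(x^*)$, equality holds for Newton's method. Under that condition it also holds for BFGS in one variable, and in any dimension from a sufficiently good initial point and matrix (Theorems 4–6).
* With the max-type rule of memory $M$, the same parameters and $\rho<1/2$, Newton's method remains superlinear, generically with R-order $2^{1/(M+1)}$ (Theorem 7).

The leading constant in (3) depends on neither the objective nor the dimension. The factor 2 is the order of Newton's method. It is unexpected that BFGS attains it, because with unit steps BFGS generically has order only $(1+\sqrt5)/2$ even in one variable.

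The usual lower bounds, such as those of Cartis, Gould and Toint [3], concern specially constructed functions. Closest in spirit to our work is that of Galli et al. [8], who show that large non-monotone gradient steps operate at the edge of stability. We know of no earlier lower bounds for non-monotone searches that apply to every run, nor of exact rates for them with Newton or BFGS directions. Our starting point is a term that is derived and then dropped in the proof of [9, Lemma 2]. For BFGS we use tools of Fletcher [7], Powell [12] and Byrd and Nocedal [2].

Section 2 collects notation and facts about the BFGS update. Section 3 gives lower bounds for general parameters, and Sect. 4 gives the exact rates. Section 5 relates them to the experiments in [9], and Sect. 6 lists what remains open.

## 2 Preliminaries

We minimize $f:\mathbb R^n\to\mathbb R$ under the following standing assumption.

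**A1** $f$ is of class $C^3$, and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$.

The test (1) and the Newton and BFGS directions commute with affine changes of variables, and our assumptions survive such changes with other constants. We therefore normalize

$$x^*=0,\qquad f(0)=0,\qquad\nabla^2f(0)=I.$$

Then $\frac\mu2\|x\|^2\le f(x)\le\frac L2\|x\|^2$ and $\|\nabla f(x)\|^2\ge2\mu f(x)$. Let $T[u,v]$ denote the vector $\nabla^3f(0)[u,v,\cdot\,]$. As $x\to0$,

$$f(x)=\tfrac12(1+o(1))\|x\|^2,\qquad\nabla f(x)=x+\tfrac12T[x,x]+o(\|x\|^2). \tag{4}$$

The letter $c$ denotes positive constants that may change from line to line. These constants, and those implicit in $O$, $o$ and $\Theta$, may depend on the run.

The BFGS update of a symmetric matrix $H\succ0$, for $s^Ty>0$, is

$$H_+=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty}. \tag{5}$$

With $B=H^{-1}$ and $v=s-Hy$, we have the standard identities

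$$\operatorname{tr}B_+=\operatorname{tr}B-\frac{\|Bs\|^2}{s^TBs}+\frac{\|y\|^2}{s^Ty},\qquad\frac{\det H_+}{\det H}=\frac{s^TBs}{s^Ty}, \tag{6}$$

$$H_+-H=\frac{vs^T+sv^T}{s^Ty}-\frac{v^Ty}{(s^Ty)^2}\,ss^T. \tag{7}$$

For $G\succ0$, put $\Psi(H,G)=\sum_i|\log\lambda_i(HG)|$. The next lemma expresses the eigenvalue monotonicity found by Fletcher [7].

**Lemma 1** *If $y=Gs$, then $|\log(s^TBs/s^Ty)|\le\Psi(H,G)-\Psi(H_+,G)$.*

*Proof* Change variables so that $G=I$. Then $H_+=PHP+uu^T$, where $u=s/\|s\|$ and $P=I-uu^T$. By Cauchy interlacing, the $i$th eigenvalue of $H_+$ lies between 1 and the $i$th eigenvalue of $H$. Thus the right-hand side equals $\sum_i|\log\lambda_i(H_+)-\log\lambda_i(H)|$, and (6) gives the claim. □

**Lemma 2** (Byrd and Nocedal [2, Theorem 3.2]) *Let $H_0\succ0$, and let $H_k$ be generated by (5) from pairs with $s_k^Ty_k>0$ and $\sum_k\|y_k-s_k\|/\|s_k\|<\infty$. Then $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, and $\|(H_k^{-1}-I)s_k\|=o(\|s_k\|)$.*

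## 3 Best-case complexity analysis: general case

We study the following scheme from [9].

**Algorithm 1.**

**Step 0** Choose $x_0\in\mathbb R^n$, $\alpha_0>0$ and $\beta,\rho\in(0,1)$. Put $k:=0$.

**Step 1** Stop if $\nabla f(x_k)=0$. Otherwise choose a descent direction $d_k$ and $\nu_k\ge0$.

**Step 2** Let $l_k\ge0$ be the least integer for which $t_k=\alpha_k\beta^{l_k}$ satisfies (1).

**Step 3** Put $x_{k+1}=x_k+t_kd_k$, $\alpha_{k+1}=t_k/\beta$, $k:=k+1$, and return to Step 1.

*Every result below concerns runs that never stop*, so that $x_k\ne0$ for all $k$. Write

$$f_k=f(x_k),\qquad g_k=\nabla f(x_k),\qquad s_k=t_kd_k,\qquad C_k=f_k+\nu_k.$$

Iteration $k$ *backtracks* if $l_k\ge1$. All step sizes lie in $\Gamma=\{\alpha_0\beta^i:i\in\mathbb Z\}$. We consider three rules for the relaxation.

**R1** (A priori) $\nu_k>0$ decreases to 0, and $\nu_{k+1}/\nu_k\to1$.

**R2** (Average) $C_0=f_0$ and $C_{k+1}=\omega_kC_k+(1-\omega_k)f_{k+1}$, where $\omega_k\in(0,1)$ and $\omega_k\to\eta\in(0,1)$.

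**R3** (Maximum) $C_k=\max\{f_{k-i}:0\le i\le\min(k,M)\}$, where $M\ge1$.

The Zhang–Hager rule with constant parameter $\eta$ is R2 with $\omega_k=\eta Q_k/Q_{k+1}$, $Q_0=1$ and $Q_{k+1}=\eta Q_k+1$. Under R2 we have $\omega_kC_k\le C_{k+1}\le C_k$, and hence

$$C_k\ge\eta^{k+o(k)}. \tag{8}$$

The directions will satisfy some of the following conditions.

**A2** $\langle g_k,d_k\rangle\le-c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$, with constants $c_1,c_2>0$.

**A3** $d_k=-Ax_k+o(\|x_k\|)$ for a nonsingular matrix $A$.

**A3'** A3 holds with $A=I$.

Condition A2 is the one used in [9]. It implies $\|d_k\|\ge c_1\mu\|x_k\|$.

Our first estimate says that the search can only backtrack when the error is comparable to the reference value.

**Lemma 3** *Suppose that A1 holds and that iteration $k$ backtracks. Then, with $c_0=(1+4L/(\mu\beta^2))^{-1}$,*

$$\max\{f_k,f_{k+1}\}\ge c_0C_k\qquad\text{and}\qquad t_k\ge\frac{2\beta(1-\rho)}{L}\,\frac{|\langle g_k,d_k\rangle|}{\|d_k\|^2}.$$

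*Proof* The step $s_k/\beta$ violates (1). The quadratic upper bound on $f$ therefore gives

$$\frac{L}{2\beta^2}\|s_k\|^2>\nu_k+\frac{1-\rho}{\beta}|\langle g_k,s_k\rangle|.$$

Dropping $\nu_k$ gives the second claim, as in [9, Lemma 2]. For the first, drop the other term and use $\|s_k\|^2\le(8/\mu)\max\{f_k,f_{k+1}\}$. □

**Lemma 4** *Suppose that A1 and A2 hold. Then $t_k\ge\underline t>0$ for all $k$. Under R1, $f_k=O(\nu_k)$. Under R2 or R3, $C_k\to0$ R-linearly.*

*Proof* A step size decreases only by backtracking, so Lemma 3 provides $\underline t$. By (1), for some $\kappa\in(0,1)$,

$$f_{k+1}\le C_k-\kappa f_k. \tag{9}$$

Under R1 this gives $f_{k+1}/\nu_{k+1}\le(1+o(1))\big((1-\kappa)f_k/\nu_k+1\big)$, so $f_k/\nu_k$ is bounded.

Under R2, let $\delta=\inf_k(1-\omega_k)>0$. Inequality (9) at an index $k\ge1$ implies

$$C_{k-1}-C_{k+1}\ge\delta(C_{k-1}-f_k)+\delta\kappa f_k\ge\delta\kappa C_{k-1}. \tag{10}$$

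Under R3, choose $i\in[k-M,k]$ with $f_i=C_k$. Then $f_{i+1}\le f_i$, so $\|s_i\|=O(\|x_i\|)$ and $t_i=O(1)$. Hence $t_k\le\beta^{-M}t_i$ is bounded, and $f_k\ge cf_{k+1}$. Now (9) yields $f_{k+1}\le C_k/(1+c\kappa)$, and therefore $C_{k+M+1}\le C_k/(1+c\kappa)$. □

It follows that steepest descent satisfies A2 and A3, and that Newton directions satisfy A2 and A3'.

By *BFGS directions* we mean $d_k=-H_kg_k$, where $H_0\succ0$ is arbitrary and $H_k$ is updated by (5) with $s_k$ and $y_k=g_{k+1}-g_k$. The classical convergence proofs [2,12] do not apply directly. Through (2), a single poor direction can make many later steps small.

**Lemma 5** *Suppose that A1 holds, and that R2 and BFGS directions are used. Then $\{H_k\}$ and $\{H_k^{-1}\}$ are bounded, and A2 and A3' hold.*

*Proof* The sequence $C_k$ is non-increasing, so $C_k-f_{k+1}=(C_k-C_{k+1})/(1-\omega_k)\to0$. Hence $f_k$ converges, and $\langle g_k,s_k\rangle\to0$ by (1). Strong convexity gives

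$$\tfrac\mu2\|s_k\|^2\le f_{k+1}-f_k-\langle g_k,s_k\rangle\to0.$$

Let $G_k=\int_0^1\nabla^2f(x_k+\tau s_k)\,d\tau$, so that $y_k=G_ks_k$. The iterates are bounded, and therefore $G_{k+1}-G_k\to0$. By the min-max principle,

$$|\Psi(H,G_{k+1})-\Psi(H,G_k)|=O(\|G_{k+1}-G_k\|)$$

uniformly in $H$. Put $a_k=s_k^TH_k^{-1}s_k/s_k^Ty_k$. Summing the inequality of Lemma 1 gives

$$\sum_{k<N}|\log a_k|=o(N). \tag{11}$$

If iteration $k$ backtracks, then Lemma 3 gives $t_k\ge\gamma a_k$, with $\gamma=2\beta(1-\rho)\mu/L$. Until the next backtracking iteration, $t_{k+i}\ge\gamma a_k\beta^{-i}$. At most $|\log a_k|/\log(1/\beta)$ of these step sizes are below $\gamma\beta$. Only finitely many such step sizes precede the first backtracking. By (11), $t_k\ge\gamma\beta$ for all but $o(N)$ indices $k<N$.

Next, the trace identity in (6) gives

$$\sum_{k<N}\frac{\|g_k\|^2}{|\langle g_k,d_k\rangle|}\le\operatorname{tr}H_0^{-1}+LN.$$

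Thus $|\langle g_k,d_k\rangle|\ge\|g_k\|^2/(2L)$ for at least $N/2-O(1)$ indices $k<N$. For large $N$, inequalities (9) and (10) therefore hold, with a fixed $\kappa$, for at least $N/3$ indices. Half of these have the same parity, so $C_k\to0$ R-linearly.

Consequently $\|G_k-I\|=O(\sqrt{C_k})$ is summable, and Lemma 2 applies. Boundedness of the matrices gives A2. The last assertion of Lemma 2 reads $g_k+d_k=o(\|d_k\|)$, which gives A3'. □

We can now bound the speed of every run.

**Theorem 1** *Suppose that A1 and A2 hold. Under R1, $\limsup_k f_k/\nu_k\ge c_0$. Under R2,*

$$\limsup_{k\to\infty}f_k^{1/k}\ge\eta.$$

*Proof* If only finitely many iterations backtrack, then $t_k\to\infty$. Hence $\|x_{k+1}\|\ge(c_1\mu t_k-1)\|x_k\|\ge2\|x_k\|>0$ for all large $k$, contrary to Lemma 4. So the first inequality of Lemma 3 holds infinitely often. Under R1, use $C_k\ge\nu_k\ge\nu_{k+1}$. Under R2, use (8). □

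Theorem 1 allows individual iterates to be very accurate. For most initial step sizes, even that is impossible.

**Theorem 2** *Suppose that A1–A3 hold and that $I-t_kA$ is nonsingular for all large $k$. Under R1, $f_k=\Theta(\nu_k)$. Under R2, $f_k=\Theta(C_k)$ and*

$$NI_\epsilon\ge(1-o(1))\frac{\log(1/\epsilon)}{\log(1/\eta)}.$$

*For given $A$ and $\beta$, the nonsingularity condition holds for all but countably many $\alpha_0$.*

*Proof* The function $\sigma_{\min}(I-tA)/(1+t)$ has positive limits at $0$ and $\infty$, and $\Gamma$ has no other accumulation points. So there is $b>0$ such that

$$\|x_{k+1}\|\ge b(1+t_k)\|x_k\|\quad\text{for all large }k.$$

Given a large $m$, let $k<m$ be the last backtracking iteration before $m$. By the proof of Theorem 1, $k$ is large too. Since $f_{k+1}\ge cf_k$, Lemma 3 gives $f_{k+1}\ge cC_k$. Moreover,

$$\|x_m\|\ge\|x_{k+1}\|\prod_{i=1}^{m-k-1}b(1+\underline t\beta^{-i})\ge c\|x_{k+1}\|,$$

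because only finitely many of the possible factors are below 1. Thus $f_m\ge cC_k$. This is at least $c\nu_m$ under R1 and at least $cC_m$ under R2. Lemma 4 and (8) complete the estimates.

Finally, singularity requires $\alpha_0\beta^i\lambda=1$ for some integer $i$ and some eigenvalue $\lambda$ of $A$. □

**Remark 1** The first $k$ iterations evaluate $f$ at exactly $2k+\log(\alpha_k/\alpha_0)/\log\beta$ trial points; see the proof of [9, Theorem 3]. At $k=NI_\epsilon\ge1$ we have $f_k<f_{k-1}$, so under A2 the step size $t_{k-1}$ is bounded above and below. Reaching accuracy $\epsilon$ thus costs $2NI_\epsilon+O(1)$ evaluations.

## 4 Best-case complexity analysis: particular case

For Newton and BFGS directions, Theorem 2 leaves open the important case in which unit steps occur infinitely often. We now assume A3' and the following.

**A4** $\alpha_0=1$, $\beta\le1/2$ and $\rho\le1/2$.

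Call iteration $k$ *short* if $t_k=\beta$, *unit* if $t_k=1$, and *long* if $t_k>1$. A long iteration has $t_k\ge2$. Put

$$z_k=x_k+d_k,\qquad\zeta_k=\|z_k\|/\|x_k\|,\qquad w_k=f_k/C_k\in(0,1].$$

By A3', $\zeta_k\to0$. We have $x_k+td_k=(1-t)x_k+tz_k$, and $t\le2|1-t|$ on $\Gamma\setminus\{1\}$. Hence, if $t_k\ne1$,

$$x_{k+1}=(1-t_k)\big(x_k+o(\|x_k\|)\big),\qquad f_{k+1}=(1+o(1))(1-t_k)^2f_k. \tag{12}$$

Also $\langle g_k,d_k\rangle=-(2+o(1))f_k$. Uniformly for bounded $t$, the test (1) therefore takes the form

$$\big((1-t)^2+2\rho t+o(1)\big)w_k\le1. \tag{13}$$

Finally, by (1) and (12), every long iteration satisfies

$$(1+4\rho-o(1))\,w_k\le1. \tag{14}$$

The next lemma shows that the run consists of cycles. In each cycle a unit step makes the error small, and growing steps then bring it back to the level of $C_k$.

**Lemma 6** *Suppose that A1, A2, A3' and A4 hold and that R2 is used. Then there are infinitely many unit iterations $k_1<k_2<\cdots$, and $m_j=k_{j+1}-k_j\to\infty$. There is a constant $J$ such that, for all large $j$:*

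*(a) the iterations strictly between $k_j$ and $k_{j+1}$ are long, except that the last may be short, and $t_{k_j+i}=\beta^{-i}$ for $0\le i\le m_j-J$;*

*(b) $w_{k_j}\ge c$, $\;w_k\ge w_{k_j+1}$ for $k_j<k\le k_{j+1}$, and $\sum_{k_j<k\le k_{j+1}}w_k=O(1)$;*

*(c) $m_j=O(\sqrt{\Lambda_j})$, where $\Lambda_j=\log(1/f_{k_j+1})$.*

*Proof* All indices below are large. By (13), every $t\in[\underline t,\beta]$ is acceptable, so eventually $t_k\ge\beta$. Rule R2 gives

$$\frac{w_k}{w_{k+1}}=\omega_k\frac{f_k}{f_{k+1}}+(1-\omega_k)w_k.$$

If iteration $k$ is short, this and (12) give $1/w_{k+1}\ge\eta(1-\beta)^{-2}+1-\eta-o(1)$. The limit of the right-hand side exceeds 1. By (13), the next trial $\alpha_{k+1}=1$ is accepted.

If iteration $k$ is long, then (12) and (14) give

$$\frac{w_k}{w_{k+1}}\le\eta+\frac{1-\eta}{1+4\rho}+o(1)\le\vartheta<1 \tag{15}$$

for a constant $\vartheta$. Since $w_k\le1$, every stretch of long iterations ends. Hence there are infinitely many unit iterations.

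After a unit iteration, $w_{k_j+1}=o(1)$. By (12) and (13), any fixed number of subsequent first trials are accepted once $j$ is large. Thus $m_j\to\infty$.

Let $h$ be the first backtracking iteration after $k_j$. If it is not long, then $k_{j+1}\le h+1$. If it is long, Lemma 3 and (15) give $w_{h+1}\ge c_0$, and by (15) only boundedly many long iterations can follow. This proves (a).

The first iteration $h'>k_j$ that is not long backtracks and has $f_{h'+1}\le f_{h'}$. Hence $w_{h'}\ge c_0$. A short iteration reduces $w$ by at most a factor $4+o(1)$, so $w_{k_{j+1}}\ge c$. The rest of (b) follows from (15) and $w_{k_j+1}=o(1)$.

For (c), put $m=m_j-J$. By (a) and (12), $f_{k_j+i+1}\ge4^if_{k_j+i}/8$ for $1\le i\le m$. Multiplying these inequalities gives $f_0\ge2^{m(m-2)}f_{k_j+1}$. □

**Theorem 3** *Suppose that A1, A2, A3' and A4 hold and that R2 is used. Then*

$$\lim_{k\to\infty}C_k^{1/k}=\limsup_{k\to\infty}f_k^{1/k}=\eta,$$

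*and $f_{k+1}>f_k$ for all but $o(N)$ indices $k<N$. Given A1, A4 and R2, this applies to Newton and BFGS directions.*

*Proof* Rule R2 can be written as $C_{k+1}\big(1-(1-\omega_k)w_{k+1}\big)=\omega_kC_k$. Hence

$$\log C_N=\log C_0+\sum_{k<N}\log\omega_k+O\Big(\sum_{k\le N}w_k\Big).$$

Since $m_j\to\infty$, only $o(N)$ cycles begin before $N$. By Lemma 6(b), $\log C_N=N\log\eta+o(N)$. The claim about $f_k^{1/k}$ follows from $f_k\le C_k$ and Theorem 1. By Lemma 6(a), all but boundedly many steps of each cycle have $t_k\ge4$, and these increase $f$ by (12). □

The first time at which a given accuracy is reached depends on how much the unit steps achieve. Put

$$\ell(\epsilon)=\frac{\log(1/\epsilon)}{\log(1/\eta)}.$$

**Lemma 7** *Under the hypotheses of Lemma 6, let $p\ge1$.*

*(a) If $\|x_{k_j+1}\|\le\|x_{k_j}\|^{p-o(1)}$, then $NI_\epsilon\le(1+o(1))\ell(\epsilon)/p$.*

*(b) If $\|x_{k_j+1}\|\ge\|x_{k_j}\|^{p+o(1)}$, then $NI_\epsilon\ge(1-o(1))\ell(\epsilon)/p$.*

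*Proof* Lemma 6(b) and Theorem 3 give $f_{k_j}=\eta^{k_j+o(k_j)}$.

In case (a), it follows that $k_j\le(1+o(1))\Lambda_j/(p\log(1/\eta))$. By Lemma 6(c), the same bound holds for $k_{j+1}+1$. Let $j+1$ be the first index with $f_{k_{j+1}+1}\le\epsilon$. Then $NI_\epsilon\le k_{j+1}+1$ and $\Lambda_j<\log(1/\epsilon)$, and $j\to\infty$ as $\epsilon\to0$.

In case (b), $w_{k_j+1}\ge\eta^{(p-1)k_j+o(k_j)}$. For $k_j<k\le k_{j+1}$, Lemma 6(b) gives $f_k\ge C_kw_{k_j+1}\ge\eta^{pk+o(k)}$. Take $k=NI_\epsilon$. □

The local order of a direction is thus converted into a constant factor in the iteration count. To fix that order for Newton's method we use a nondegeneracy condition.

**A5** $T[v,v]\ne0$ for all $v\ne0$.

It holds whenever the cubic form $\nabla^3f(0)[v,v,v]$ has nonzero discriminant, and so for an open dense set of third derivatives.

**Theorem 4** *Suppose that A1 and A4 hold, and that R2 and Newton directions are used. Then $NI_\epsilon\le(\frac12+o(1))\ell(\epsilon)$. If A5 also holds, then $NI_\epsilon=(\frac12+o(1))\ell(\epsilon)$.*

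*Proof* Taylor expansion gives $z_k=\frac12T[x_k,x_k]+o(\|x_k\|^2)$. Since $x_{k_j+1}=z_{k_j}$, Lemma 7 applies with $p=2$. □

For BFGS, condition A3' alone gives only $p=1$. Put $E_k=I-H_k$. We shall see that within a cycle the points $z_k$ nearly follow a power iteration with a symmetric matrix. In such an iteration the ratios of successive norms cannot decrease. The last ratio is small by A3', so all of them are small.

**Theorem 5** *Suppose that A1 and A4 hold, and that R2 and BFGS directions are used, with any $x_0$ and any $H_0\succ0$. Then the unit iterations satisfy*

$$\|x_{k_j+1}\|=O(\|x_{k_j}\|^2),$$

*and $NI_\epsilon\le(\frac12+o(1))\ell(\epsilon)$.*

*Proof* By Lemma 5, Lemmas 4, 6 and 7 apply, and $\bar E=\sup_k\|E_k\|<\infty$.

*Step 1: a recursion for $z_k$.* Let $\tau=1/t_{k-1}$, so that $z_{k-1}=x_{k-1}+\tau s_{k-1}$. The remainder formula for linear interpolation of $\nabla f$ along this line is

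$$\nabla f(z_{k-1})=g_k+(\tau-1)y_{k-1}+\tfrac12T_k[x_{k-1}-z_{k-1},\,x_k-z_{k-1}].$$

Here $T_k$ is an average of $\nabla^3f$ over the convex hull of the three points, so $T_k\to T$. The secant equation $H_ky_{k-1}=s_{k-1}$ gives

$$H_k\big(g_k+(\tau-1)y_{k-1}\big)=z_{k-1}-z_k.$$

Multiply the remainder formula by $H_k$, use (4), and put $q_k=\frac12T[x_{k-1},x_k]$. We obtain

$$z_k=E_kz_{k-1}+H_kq_k+o(\|x_{k-1}\|\|x_k\|)+O\big((\|x_{k-1}\|+\|x_k\|)\|z_{k-1}\|\big). \tag{16}$$

In particular, for a constant $K\ge1$,

$$\|z_k-E_kz_{k-1}\|\le KC_k,\qquad\|z_k\|\le K\|z_{k-1}\|+K\|x_{k-1}\|\|x_k\|. \tag{17}$$

*Step 2: the matrices vary little within a cycle.* Put $\Delta_k=\|H_{k+1}-H_k\|$. We have

$$s_k-H_ky_k=E_ks_k+O(\sqrt{C_k}\,\|s_k\|),\qquad E_kd_k=-H_k(z_k+g_k-x_k).$$

Thus (7) gives $\Delta_k=O(\zeta_k+\sqrt{C_k})$.

If $t_{k-1}\ge6K$, then $\|x_k\|\ge2K\|x_{k-1}\|$ by (12), and (17) gives $\zeta_k\le\zeta_{k-1}/2+K\|x_{k-1}\|$. By Lemma 6(a), this applies to all but boundedly many $k$ in $(k_j,k_{j+1}]$. Let $S_j$ be the sum of the $\zeta_k$ over that interval. Since $\zeta_k\to0$ and $\sum_k\sqrt{C_k}<\infty$, we get $S_j\le S_j/2+o(1)$. Consequently,

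$$\sum_{k_j<k\le k_{j+1}}\Delta_k\to0. \tag{18}$$

*Step 3: a backward estimate.* Let $\underline\omega=\inf_k\omega_k>0$. For $z_i\neq0$ define

$$r_i=\frac{\|E_{i+1}z_i\|}{\|z_i\|},\qquad\xi_i=\frac{KC_i}{\|z_i\|}.$$

Suppose that $\xi_i\le1/2$, and put $v=E_iz_{i-1}$. By (17), $\|v\|\ge\|z_i\|/2$, so $z_{i-1}\ne0$. The unit vectors along $v$ and $z_i$ differ by at most $2\xi_i$. Since $E_i$ is symmetric,

$$\|v\|^2=\langle z_{i-1},E_iv\rangle\le\|z_{i-1}\|\,\|E_iv\|.$$

Using also $\|z_{i-1}\|=\|v\|/r_{i-1}$ and $C_{i-1}\le C_i/\underline\omega$, we find

$$r_{i-1}\le\frac{\|E_iv\|}{\|v\|}\le r_i+\Delta_i+2\bar E\xi_i,\qquad\xi_{i-1}\le\frac{2r_{i-1}}{\underline\omega}\,\xi_i. \tag{19}$$

*Step 4: conclusion.* Let $k=k_{j+1}$ with $j$ large, and suppose that

$$\xi_k\le\bar\xi:=\frac{\underline\omega}{8(1+4\bar E)}.$$

Since $z_k=x_{k+1}\ne0$, (17) gives $r_k\le\zeta_{k+1}+\xi_k$.

We claim that $\xi_{i-1}\le\xi_i/2$ for $i=k,k-1,\dots,k_j+1$. If this holds at the indices above $i$, then $\sum_{h=i}^k\xi_h\le2\xi_k$. By (18) and (19),

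$$r_{i-1}\le\zeta_{k+1}+\sum_{h=i}^k\Delta_h+(1+4\bar E)\xi_k\le\underline\omega/4.$$

The second inequality in (19) now gives the claim at $i$.

Thus, for all large $j$, either $\xi_{k_{j+1}}>\bar\xi$ or $\xi_{k_{j+1}}\ge\xi_{k_j}$. It follows that $\inf_j\xi_{k_j}>0$. By Lemma 6(b),

$$\|x_{k_j+1}\|=\|z_{k_j}\|=O(C_{k_j})=O(\|x_{k_j}\|^2).$$

Lemma 7(a) finishes the proof. □

For the reverse inequality we must exclude cancellation between the first two terms of (16). We do so under an additional hypothesis.

**Theorem 6** *In the setting of Theorem 5, suppose that A5 holds and that*

$$\limsup_{k\to\infty}\|E_k\|<\theta:=\beta\eta/4. \tag{20}$$

*Then $NI_\epsilon=(\frac12+o(1))\ell(\epsilon)$. Condition (20) always holds if $n=1$. For any $n$ and given weights $\omega_k$, it holds if $\|E_0\|<\theta$ and $x_0$ is close enough to the minimizer.*

*Proof* Let $j$ be large, put $k=k_{j+1}$, and let $k_j+2\le i\le k$. Iteration $i-1$ is not a unit iteration, so (12) and A5 give $\|q_i\|\ge c\|x_{i-1}\|\|x_i\|$. Equation (16) becomes

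$$z_i-q_i=E_i(z_{i-1}-q_i)+o(\|z_{i-1}\|+\|q_i\|).$$

By (20),

$$\|z_i-q_i\|\le\theta(\|z_{i-1}\|+\|q_i\|). \tag{21}$$

If $i\ge k_j+3$, then iteration $i-2$ is long, and (12) gives

$$\|q_i\|=(1+o(1))\,|1-t_{i-1}|\,|1-t_{i-2}|\,\|q_{i-1}\|\ge\|q_{i-1}\|/3.$$

Since $\theta\le1/8$, induction with (21) yields $\|z_i\|\le2\|q_i\|+\theta^{i-k_j-1}\|z_{k_j+1}\|$. One more use of (21) gives

$$\|z_k\|\ge\tfrac18\|q_k\|-\theta^{m_j-1}\|z_{k_j+1}\|. \tag{22}$$

We have $t_{k-1}\le\beta^{-m_j}$ and $w_k\ge c$, so $\|q_k\|\ge c\beta^{m_j}C_k$. By Theorem 5, and since eventually $\omega_i\ge\eta/2$,

$$\|z_{k_j+1}\|\le\|x_{k_j+1}\|=O(C_{k_j})=O\big((2/\eta)^{m_j}C_k\big).$$

The last term of (22) is therefore $O((\beta/2)^{m_j}C_k)$. As $m_j\to\infty$, we conclude that

$$\|x_{k_{j+1}+1}\|\ge c\beta^{m_j}\|x_{k_{j+1}}\|^2.$$

Because $m_j\le k_{j+1}$, this gives $\Lambda_{j+1}=O(k_{j+1})$. Lemma 6(c) then gives $m_j=O(\sqrt{k_j})$. Hence $\beta^{m_j}=\|x_{k_{j+1}}\|^{o(1)}$, and Lemma 7(b) applies with $p=2$.

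If $n=1$, then $H_{k+1}=s_k/y_k\to1$, so (20) holds. For the last assertion we use the bounded deterioration argument of [1]. As long as $\|E_k\|\le1/8$, A2 holds with $c_1=7/8$ and $c_2=9/8$. So (10) makes $C_k$ decrease geometrically at a rate independent of $x_0$. Formula (5) gives $E_{k+1}=P_kE_kP_k+O(\sqrt{C_k})$, where $P_k$ projects onto $s_k^\perp$ and the constant is uniform for $x_0$ near 0. By induction, $\sup_k\|E_k\|\le\|E_0\|+O(\sqrt{f_0})<\theta$ when $f_0$ is small. □

The max-type rule behaves differently, because it forgets the large value before the growing steps can return to it.

**Theorem 7** *Suppose that A1, A2, A3' and A4 hold with $\rho<1/2$, and that R3 is used. Then the step sizes eventually repeat the pattern $1,\beta^{-1},\dots,\beta^{-M}$, and $\|x_{k+M+1}\|=o(\|x_k\|)$. For Newton directions under A5,*

$$\log(1/\|x_k\|)=\Theta\big(2^{k/(M+1)}\big).$$

*Proof* Estimates (12)–(14) also hold under R3. Since $\rho<1/2$, (13) shows that eventually $t_k\ge1$. Long iterations have $f_{k+1}\ge(1-o(1))f_k$. The R-linear convergence in Lemma 4 therefore forces infinitely many unit iterations.

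Let $k$ be a late unit iteration. Then $f_{k+1}=o(f_k)$, while $C_{k+i}\ge f_k$ for $1\le i\le M$. By (12) and (13), the trials $\beta^{-1},\dots,\beta^{-M}$ are accepted in turn. By (12), $C_{k+M+1}=(1+o(1))f_{k+M+1}$. So (14) excludes a long step, and $t_{k+M+1}=1$.

Each period contains one unit step, and its other steps change $\|x_k\|$ by factors bounded above and below. This proves the second claim. For Newton directions under A5, successive unit iterations satisfy $\|x_{k+M+1}\|=\Theta(\|x_k\|^2)$, which gives the last claim. □

**Remark 2** The capped update $\alpha_{k+1}=\min\{\alpha_{\max},t_k/\beta\}$ is also considered in [9]. Lemmas 3 and 4 and formula (13) remain valid for it. Assume A1, A2, A3', R2 and $\rho<1/2$. Then convergence is superlinear if and only if $\alpha_{\max}=1$.

Indeed, for that value (13) gives $t_k=1$ eventually. For any other value there are two cases. If infinitely many iterations backtrack, the bound of Theorem 1 holds. Otherwise $t_k=\alpha_{\max}$ eventually, and $\|x_{k+1}\|/\|x_k\|\to|1-\alpha_{\max}|>0$.

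## 5 Illustration by published experiments

We report no new computations. The codes in [9, Sect. 5] use BFGS directions with $\alpha_0=1$ and $\beta=\rho=1/2$, so they satisfy A4.

The code NM1 uses R2 with $\eta=0.85$. On any objective satisfying A1, its reference value asymptotically gains one decimal digit every $\log10/\log(1/0.85)\approx14.2$ iterations. In the setting of Theorem 6, its best function value gains one digit every 7.1 iterations.

The code NM3 uses $\omega_k=1-\phi(\|g_{k+1}\|)$ for a sigmoid $\phi$. The convergence proofs in Lemmas 4 and 5 need only $\sup_k\omega_k<1$. Under A1 this code therefore satisfies R2 with $\eta=1-\phi(0)\approx0.0068$, and its constant in (3) is about 31 times smaller.

On the Rosenbrock, Freudenstein–Roth and Beale problems, Table 1 of [9] reports 135, 126 and 116 iterations for NM1, against 41, 26 and 18 for NM3. Our results suggest a mechanism for this gap. Those problems are non-convex and the tolerance is moderate, so the figures do not test the asymptotic constants.

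## 6 Conclusion

With the step-size update (2), the relaxation in a non-monotone search limits the speed of convergence. On smooth strongly convex functions, every non-terminating run with gradient-related directions and the Zhang–Hager rule has R-factor at least $\eta$. For the parameters in A4, Newton and BFGS directions attain this factor exactly, and both satisfy the iteration bound (3).

Under A5, that bound is exact for Newton's method. For BFGS in more than one variable we proved exactness only under the additional condition (20), and we do not know whether it holds for almost every starting point without it. Our estimates are asymptotic, and it would be useful to bound the time at which the cycles of Lemma 6 begin. The exact rate under R2 when unit steps do not occur, for which Theorem 2 gives a lower bound, also remains to be determined.

## References

1. Broyden, C.G., Dennis, J.E., Moré, J.J.: On the local and superlinear convergence of quasi-Newton methods. J. Inst. Math. Appl. **12**, 223–245 (1973)
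2. Byrd, R.H., Nocedal, J.: A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal. **26**, 727–739 (1989)
3. Cartis, C., Gould, N.I.M., Toint, P.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
4. Cartis, C., Sampaio, P.R., Toint, P.L.: Worst-case evaluation complexity of non-monotone gradient-related algorithms for unconstrained optimization. Optimization **64**, 1349–1361 (2015)
5. Dai, Y.H.: On the nonmonotone line search. J. Optim. Theory Appl. **112**, 315–330 (2002)
6. Dennis, J.E., Moré, J.J.: A characterization of superlinear convergence and its application to quasi-Newton methods. Math. Comput. **28**, 549–560 (1974)
7. Fletcher, R.: A new approach to variable metric algorithms. Comput. J. **13**, 317–322 (1970)
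8. Galli, L., Fox, C., Bartolomaeus, W., Schmidt, M., Rauhut, H.: Flatland: the adventures of gradient descent with large step sizes. arXiv:2606.06722 (2026)
9. Grapiglia, G.N., Sachs, E.W.: On the worst-case evaluation complexity of non-monotone line search algorithms. Comput. Optim. Appl. **68**, 555–577 (2017)
10. Grapiglia, G.N., Sachs, E.W.: A generalized worst-case complexity analysis for non-monotone line searches. Numer. Algorithms **87**, 779–796 (2021)
11. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
12. Powell, M.J.D.: Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proceedings, vol. 9, pp. 53–72 (1976)
13. Sachs, E.W., Sachs, S.M.: Nonmonotone line searches for optimization algorithms. Control Cybern. **40**, 1059–1075 (2011)
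14. Zhang, H., Hager, W.W.: A nonmonotone line search technique and its application to unconstrained optimization. SIAM J. Optim. **14**, 1043–1056 (2004)
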